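# Computing Stable Models When There Are Hereditarily Few

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchies of tractable knowledge bases promise that there are few stable models and that they can be found quickly. We show that, for classes closed under three simple operations, the first promise implies the second. The operations are deleting a rule, deleting a body literal, and adding a rule $p \leftarrow q$ between atoms that already depend positively on each other. The third is vacuous when there is no positive recursion.

Let $\Lambda_k$ be the largest class that is closed under these operations and whose members have at most $k$ stable models. Given $k$, we compute all stable models of a member of $\Lambda_k$ in time $l\,n^{(\log 2k)^{O(1)}+O(1)}$, where $l$ is its length and $n$ its number of atoms. This is polynomial for every fixed $k$, and quasi-polynomial when $k$ is polynomial in $n$.

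The result is not explained by closeness to stratification. There are dependency graphs that never allow more than two stable models, although $\Omega(\sqrt n)$ atoms are needed to meet their even cycles. Unless NP = RP, neither deletion operation can be dropped. We extend the result to disjunctive knowledge bases, where head atoms may also be deleted, and sharpen it for fixed function-free first-order knowledge bases. We do not give an efficient test for membership in $\Lambda_k$.

## 1. Introduction

Stable models (Gelfond & Lifschitz, 1988) give a meaning to logic programs with negation. They also describe the labelings of a truth maintenance system (Elkan, 1990). Deciding whether one exists is NP-complete (Marek & Truszczyński, 1991), so much effort has gone into finding tractable cases.

Ben-Eliyahu (1996) arranged all knowledge bases into classes $\Omega_1,\Omega_2,\ldots$, beginning with the stratified ones. A member of $\Omega_k$ has at most $k$ stable models, which her algorithm lists in time $O(lnk)$. Later work found larger classes of the same kind (Gottlob, Scarcello, & Sideri, 2002; Lin & Zhao, 2004; Fichte & Szeider, 2015). In each case one starts with an algorithm, and the bound on the number of models is a by-product of its analysis.

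We ask how far such hierarchies can be enlarged. Suppose that the structure of a knowledge base forces it to have few stable models, for whatever reason. Must they be easy to compute?

### 1.1 The Main Result

Call $\Pi'$ a *variant* of a knowledge base $\Pi$ if it is obtained from $\Pi$ by a sequence of the following operations:

1. deleting a rule;
2. deleting a literal from the body of a rule;
3. adding a rule $p\leftarrow q$, where $p\ne q$ and each of $p,q$ depends on the other through positive literals alone.

Let $\Lambda_k$ consist of the knowledge bases none of whose variants has more than $k$ stable models. This definition refers to no algorithm. The class contains $\Omega_k$, and it contains every class that is closed under the operations and guarantees at most $k$ models.

Our main result, Theorem 4.5, says that there is an absolute constant $c$ such that, given $k$ and $\Pi\in\Lambda_k$, all stable models of $\Pi$ can be computed in time

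$$O\bigl(ln\,(2n+1)^{t}\bigr),\qquad t\le 3(\log_2 2k)^{c+1}.$$

For knowledge bases without positive recursion, it follows that any bound on the number of stable models that holds for a dependency graph and its subgraphs is also a bound on running time.

The polylogarithmic exponent uses a recent preprint on packing directed cycles (Campos, Ibiapina, Lopes, Nogueira, & Sau, 2026). Polynomial time for each fixed $k$ needs only the theorem of Reed, Robertson, Seymour, and Thomas (1996).

### 1.2 Few Models Far from Stratification

The hierarchies cited above all provide a small set of atoms whose values determine the stable model. Structurally, this is a set that meets every cycle with an even, nonzero number of negations. One might expect a graph that allows only few models to have such a set.

This is false. Theorem 4.7 gives dependency graphs on $n$ atoms that allow at most two stable models, but in which every such set has $\Omega(\sqrt n)$ atoms. On these graphs the guarantees based on such sets, or on treewidth, are exponential in $\sqrt n$. Our algorithm takes time $O(ln^4)$, because it guesses a different small set for each model.

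$$*\;*\;*$$

Section 2 fixes terminology. Section 3 gives the algorithm and a condition under which it finds a given model. Section 4 proves the main result and examines its limits. Section 5 treats disjunctive and first-order knowledge bases. Sections 6 and 7 discuss earlier work and what remains open.

## 2. Preliminary Definitions

A *knowledge base* $\Pi$ is a finite set of propositional rules

$$p\leftarrow q_1,\ldots,q_a,\ \mathit{not}\ r_1,\ldots,\mathit{not}\ r_b .$$

Such a rule is *about* $p$, and it is a *fact* if its body is empty. We write $n$ for the number of atoms of $\Pi$ and $l$ for its length.

For a set of atoms $X$, the *reduct* $\Pi^X$ is obtained by discarding the rules that contain $\mathit{not}\ r$ for some $r\in X$, and erasing the remaining negative literals. Its least model, $\Gamma_\Pi(X)$, is computable in time $O(l)$ by forward chaining. If $X\subseteq Y$, then $\Gamma_\Pi(X)\supseteq\Gamma_\Pi(Y)$.

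A set $M$ is a *stable model* if $\Gamma_\Pi(M)=M$. In that case an atom belongs to $M$ iff some rule about it has a body that is true in $M$.

The *dependency graph* $G$ of $\Pi$ has the atoms as nodes. It has a positive edge from $q$ to $p$ if $q$ occurs positively in the body of a rule about $p$, and a negative edge if $\mathit{not}\ q$ occurs there. Both edges may be present.

Paths and cycles are directed and repeat no node. A loop is a cycle, and *disjoint* means node-disjoint. A cycle is *bad* if it has a negative edge. It is *even* if its number of negative edges is even and nonzero. A knowledge base is *stratified* if its graph has no bad cycle, and *tight* if every cycle of its graph is bad.

A *positive component* is a strongly connected component of the subgraph formed by all nodes and the positive edges. The *completed graph* $G^\circ$ is obtained from $G$ by adding a positive edge from $q$ to $p$ whenever $p\neq q$ lie in one positive component. Completion changes neither the positive components nor the strongly connected components. If $\Pi$ is tight, then $G^\circ=G$.

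An edge *agrees* with a set of atoms $M$ in either of two cases:

- it is positive, and its ends have the same truth value in $M$;
- it is negative, and its ends have different truth values in $M$.

We write $G_M$ and $G^\circ_M$ for the subgraphs of $G$ and $G^\circ$ formed by all nodes and the agreeing edges. Along a cycle of these subgraphs, the truth value changes exactly at the negative edges. Hence *every bad cycle of $G^\circ_M$ is even*.

**Example 2.1** The knowledge base

$$p\leftarrow \mathit{not}\ q,\qquad q\leftarrow \mathit{not}\ p,\qquad r\leftarrow p,\qquad r\leftarrow \mathit{not}\ r$$

has one stable model, $M=\{p,r\}$. All edges agree with $M$ except the loop at $r$.

We use the following theorem about directed graphs without signs.

**Theorem 2.2** (Reed et al., 1996) *For each $\nu\ge0$ there is a least integer $f(\nu)$ such that every directed graph without $\nu+1$ disjoint cycles has a set of at most $f(\nu)$ nodes meeting all its cycles.*

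Clearly $f(0)=0$, and McCuaig (1993) proved that $f(1)=3$. Campos et al. (2026, Corollary 14.5) prove that $f$ is bounded by a polynomial. We fix a constant $c$ with $f(\nu)\le(\nu+1)^c$.

## 3. An Algorithm That Guesses a Few Atoms

For disjoint sets of atoms $T$ and $F$, let $\Pi[T,F]$ be obtained from $\Pi$ by deleting all rules about atoms of $T\cup F$ and adding the atoms of $T$ as facts. Algorithm GUESS (Figure 1) applies the alternating fixpoint construction of Van Gelder (1993) to $\Pi[T,F]$ for all small $T$ and $F$.

---

GUESS($\Pi$, $t$)

Input: A knowledge base $\Pi$ and an integer $t\ge0$.
Output: A set of stable models of $\Pi$.

For each pair of disjoint sets of atoms $T,F$ with $|T|+|F|\le t$, do:

1. $\Pi':=\Pi[T,F]$; $L:=\emptyset$;
2. Repeat $U:=\Gamma_{\Pi'}(L)$; $L:=\Gamma_{\Pi'}(U)$ until $L$ does not change;
3. If $\Gamma_\Pi(L)=L$, add $L$ to the output.

---

Figure 1: Algorithm GUESS

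**Proposition 3.1** *Algorithm* GUESS *outputs only stable models, and runs in time $O(ln(2n+1)^t)$.*

**Proof:** Step 3 checks stability. There are at most $(2n+1)^t$ pairs $T,F$. Applying $\Gamma_{\Pi'}$ twice is a monotone operation, so $L$ only grows and step 2 has at most $n+1$ rounds. Each round takes time $O(l)$. Repeated outputs are removed by storing the output in a trie. □

The next lemma says when a particular model is found. Only the cycles that agree with that model matter.

**Lemma 3.2** *Let $M$ be a stable model of $\Pi$, and let $Z$ be a set of atoms meeting every bad cycle of $G_M$. For $T=Z\cap M$ and $F=Z\setminus M$, step 2 ends with $L=M$.*

**Proof:** Write $\Gamma$ for $\Gamma_{\Pi'}$. The set $M$ satisfies the reduct $(\Pi')^M$. A derivation of an atom of $M$ from $\Pi^M$ uses only rules about atoms of $M$. Replacing the rules about $T$ by facts turns it into a derivation from $(\Pi')^M$. Thus $\Gamma(M)=M$.

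Since $\Gamma$ reverses inclusions, $L\subseteq M\subseteq U$ holds throughout step 2. At the end, $U=\Gamma(L)$ and $L=\Gamma(U)$. Suppose that $W=U\setminus L$ is nonempty. It is disjoint from $Z$, because $T\subseteq L$ and $F\cap U=\emptyset$. For each $p\in W$ we choose an edge of $G_M$ that enters $p$ from $W$.

**case $p\in M$:** Take the rule that first derives $p$ in the computation of $\Gamma(M)$. Its body is true in $M$. Since $p\notin\Gamma(U)=L$, the rule has a negated atom $q\in U$ or a positive body atom $q\notin L$. In the first event, $q\in W\setminus M$. In the second, $q\in W\cap M$, and $q$ is derived before $p$ in the computation of $\Gamma(M)$. Choose the corresponding edge from $q$ to $p$.

**case $p\notin M$:** Take the rule that first derives $p$ in the computation of $\Gamma(L)=U$. Its positive body atoms are in $U$, and its negated atoms are outside $L$. Its body is false in $M$, so it has a negated atom $q\in M$ or a positive body atom $q\notin M$. In the first event, $q\in W\cap M$. In the second, $q\in W\setminus M$, and $q$ is derived before $p$ in the computation of $\Gamma(L)$. Again choose the corresponding edge.

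Following the chosen edges backward gives a cycle of $G_M$ inside $W$. If all its edges were positive, its atoms would all fall under the same case, and each would be derived before its successor. This is impossible. So the cycle is bad and avoids $Z$, a contradiction. Hence $L=M=U$. □

In particular, we recover a known bound (see Section 6).

**Corollary 3.3** *If $Z$ meets every even cycle of $G$, then $\Pi$ has at most $2^{|Z|}$ stable models. Given $Z$, they can be computed in time $O(ln2^{|Z|})$.*

**Proof:** Lemma 3.2 applies with the same $Z$ to every stable model. □

## 4. A Hierarchy Based on the Number of Stable Models

**Definition 4.1** *A knowledge base belongs to $\Lambda_k$ if each of its variants, including itself, has at most $k$ stable models.*

**Proposition 4.2**

1. *Every knowledge base belongs to some $\Lambda_k$.*
2. *If every knowledge base whose dependency graph is a subgraph of $G^\circ$ has at most $k$ stable models, then $\Pi\in\Lambda_k$.*
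3. *$\Omega_k\subseteq\Lambda_k$. In particular, $\Lambda_1$ contains all stratified knowledge bases.*

**Proof:** The operations introduce no new atoms, so $\Pi\in\Lambda_{2^n}$.

Each positive component of a subgraph of $G^\circ$ lies within a positive component of $G$. By induction on the number of operations, the graph of every variant is therefore a subgraph of $G^\circ$. This gives the second claim.

For the third, consider a strongly connected component $s$ of $G$ and the rules about its atoms. Let $a_s$ be the number of atoms of $s$ that are negated in these rules, and let $b_s$ be the number of these rules that negate an atom of $s$. Ben-Eliyahu's index $k$ is a product of positive integers that includes the factor $2^{\min(a_s,b_s)}$ for every $s$.

For each $s$, put into $Z$ either those negated atoms or the heads of those rules, whichever are fewer. Then $2^{|Z|}\le k$. Every negative edge within a strongly connected component has an end in $Z$, so $Z$ meets all bad cycles of $G^\circ$. Now apply Corollary 3.3 to each variant. □

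### 4.1 Every Class of the Hierarchy Is Tractable

We first turn the bound on the number of models into a property of the graph.

**Lemma 4.3** *If $\Pi\in\Lambda_k$, then $G^\circ$ has at most $\log_2k$ disjoint even cycles.*

**Proof:** Take $j$ disjoint even cycles. Use operation 3 to add a rule for each of their edges that is not in $G$. For each atom $p$ on the cycles, keep one rule that is responsible for the cycle edge entering $p$, and keep only the corresponding body literal. Delete all other rules.

Each cycle now has exactly two stable models. Indeed, the value of one atom determines the others. Both values are consistent, since the number of negations is even. Each true atom is derived in the reduct by starting at the nearest preceding negative edge. The cycles are disjoint, so this variant has $2^j$ stable models. □

Theorem 2.2 fails if "cycles" is replaced by "even cycles" (Gorsky, Kawarabayashi, Kreutzer, & Wiederrecht, 2024). It also fails for bad cycles (Kawarabayashi, Král', Krčál, & Kreutzer, 2013). Passing to the edges that agree with a model removes the first difficulty. The next lemma removes the second.

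**Lemma 4.4** *Let $H$ be a graph with positive and negative edges, in which any two distinct nodes of a positive component are joined by positive edges in both directions. If $H$ has at most $\nu$ disjoint bad cycles, then some set of at most $3\nu f(\nu)$ nodes meets all its bad cycles.*

**Proof:** We first find a few positive components that meet all bad cycles. We then replace each of them by a few nodes.

Form $H^*$ by deleting the positive edges inside positive components and shrinking each component to one node. All other edges are kept, possibly as loops.

A cycle of $H^*$ lifts to a cycle of $H$ that visits the same components: within each component, join the point of entry to the point of exit by a positive edge if they differ. The lifted cycle is bad, since a cycle of positive edges consists entirely of deleted edges. Disjoint cycles have disjoint lifts.

By Theorem 2.2, some family $\mathcal K$ of at most $f(\nu)$ components meets every cycle of $H^*$. A bad cycle of $H$ projects to a closed walk of $H^*$ with at least one edge, so it visits a member of $\mathcal K$.

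Fix $K\in\mathcal K$. In $H$, delete the positive edges inside $K$. Split each $p\in K$ into a node $p^{\rm out}$, which takes the outgoing edges, and a node $p^{\rm in}$, which takes the incoming edges. Call a path from an out-node to an in-node a *route*. Every route contains a negative edge. Otherwise its interior nodes would belong to the positive component $K$, or it would be a single deleted edge.

Suppose there are $3\nu+1$ disjoint routes. Read in $H$, they have disjoint interiors outside $K$, distinct first nodes, and distinct last nodes. So each of them meets at most two others, and we can greedily choose $\nu+1$ that are disjoint in $H$. Close each chosen route by the positive edge from its last node to its first, unless these coincide. This gives $\nu+1$ disjoint bad cycles, a contradiction.

By Menger's theorem, at most $3\nu$ nodes meet all routes. Let $Z_K$ be the corresponding nodes of $H$. A bad cycle that visits $K$ contains a route, namely the stretch between two consecutive visits to $K$ that includes a given negative edge. Hence the cycle meets $Z_K$. The union of the sets $Z_K$ is as required. □

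**Theorem 4.5** *Let $\Pi\in\Lambda_k$, let $\nu=\lfloor\log_2k\rfloor$, and let $t\ge3\nu f(\nu)$. Then* GUESS($\Pi,t$) *outputs exactly the stable models of $\Pi$. Consequently, given $k$, they can be computed in time*

$$O\Bigl(ln\,(2n+1)^{3(\log_2 2k)^{c+1}}\Bigr).$$

*If $\Pi$ is tight, then $t\ge f(\nu)$ suffices.*

**Proof:** Let $M$ be a stable model, and put $H=G^\circ_M$. Every bad cycle of $H$ is an even cycle of $G^\circ$. By Lemma 4.3, $H$ has at most $\nu$ disjoint bad cycles.

A positive edge of $G^\circ$ belongs to $H$ iff its ends have the same value in $M$. So the positive components of $H$ are the nonempty sets $K\cap M$ and $K\setminus M$, where $K$ is a positive component of $G$. Any two distinct nodes of such a set are joined by positive edges in both directions.

Lemma 4.4 gives a set $Z$ of at most $3\nu f(\nu)$ atoms that meets all bad cycles of $H$, and hence all bad cycles of $G_M$. If $\Pi$ is tight, every cycle of $H$ is bad, and Theorem 2.2 gives such a set of size at most $f(\nu)$.

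By Lemma 3.2, the algorithm outputs $M$. Proposition 3.1 and the bound $f(\nu)\le(\nu+1)^c$ give the remaining claims. □

The number $k$ is needed only in order to stop. If the pairs $T,F$ are tried in order of size, all stable models appear within the stated time whether or not $k$ is known.

**Corollary 4.6** *Let $\mathcal C$ be a class of knowledge bases that is closed under taking variants.*

1. *If its members have a bounded number of stable models, these can be computed in polynomial time.*
2. *If its members have at most $2^{(\log n)^{O(1)}}$ stable models, these can be computed in time $l\cdot2^{(\log n)^{O(1)}}$.*

**Proof:** Choose a nondecreasing bound $k(n)$ of the stated form. The variants of a member with $n$ atoms belong to $\mathcal C$ and have at most $n$ atoms. So that member belongs to $\Lambda_{k(n)}$, and Theorem 4.5 applies. □

### 4.2 The Second Class Is Already Far from Stratification

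We now show that Corollary 3.3 has no converse, and so cannot replace Theorem 4.5.

**Theorem 4.7** *For every $h\ge1$ there is a graph $D_h$ with at most $30h^2$ nodes and only negative edges such that:*

1. *every knowledge base whose dependency graph is a subgraph of $D_h$ has at most two stable models;*
2. *every set that meets all even cycles of $D_h$ has at least $h/3$ nodes.*

**Proof:** Put $N=12h+3$, which is odd. The nodes are the pairs $(i,j)$, with *column* $i\in\{0,\ldots,N-1\}$ and *row* $j\in\{1,\ldots,2h\}$. Row 1 is at the top. *Layer* $i$ consists of the following edges from column $i$ to column $i+1$ modulo $N$:

- from row $j$ to row $j$, for all $j$;
- from row $j$ to row $j+1$, for all $j<2h$, if $i$ is even;
- from row $j+1$ to row $j$, for all $j<2h$, if $i$ is odd;
- from row 1 to row 2, and from row 2 to row 1.

Two edges of a layer *cross* if one starts strictly above the other and ends strictly below it. The only crossing pair in a layer is the pair in the last item. This has the following consequence.

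(∗) Among three or more edges of a layer with distinct tails and distinct heads, the edge with the lowest tail has the lowest head.

Indeed, that edge starts in row 3 or below, so it crosses no edge.

*The first claim.* Suppose that $M_0,M_1,M_2$ are distinct stable models, with indices taken modulo 3. An atom of $M_a\setminus M_{a+1}$ has a rule whose body is true in $M_a$ and false in $M_{a+1}$. All body literals are negative, so the atom has an incoming edge from $M_{a+1}\setminus M_a$. The same holds with the two models exchanged. Following such edges backward gives a cycle $C_a$ that alternates between these two differences.

The length of $C_a$ is even and is a multiple of the odd number $N$. So $C_a$ has the same even number of nodes in every column. If that number exceeded two, then by (∗) its lowest nodes in successive columns would form a cycle of length $N$ using edges of $C_a$. This is impossible. Thus $C_a$ has length $2N$.

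The two nodes of $C_a$ in column 0 are $N$ steps apart, so exactly one of them lies in $M_a\setminus M_{a+1}$. Start a token there, and move the three tokens along their cycles simultaneously. They are always in the same column. At even times they lie in the pairwise disjoint sets

$$M_0\setminus M_1,\qquad M_1\setminus M_2,\qquad M_2\setminus M_0 .$$

At odd times they lie in the three reversed differences, which are also pairwise disjoint. So the tokens never meet.

By (∗), the same token is lowest at all times. Its cycle $C_a$ therefore avoids rows 1 and 2, and no two of its edges cross. But then the lower nodes of $C_a$ in successive columns again form a cycle of length $N$ using edges of $C_a$, a contradiction.

*The second claim.* For $s=1,\ldots,h$, put $b_s=4h+4s$ and

$$u_s(i)=\begin{cases}1+\lceil(b_s-i)/2\rceil&\text{if } i\le b_s,\\ 1+\lfloor(i-b_s-1)/2\rfloor&\text{if } i>b_s,\end{cases}\qquad \rho_s(i)=\min\{2s-1,\ u_s(i)\}.$$

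Take the nodes in rows $\rho_s(i)$ and $\rho_s(i)+1$ of each column $i$. The function $\rho_s$ changes by at most one at each step. It decreases only in odd layers and increases only in even layers. It equals $2s-1$ in the first and last columns, and it equals 1 in columns $b_s$ and $b_s+1$.

Join the chosen nodes by the crossing pair in layer $b_s$, and by two noncrossing edges in every other layer. The result is a single cycle $E_s$ of length $2N$, which is even.

A node of $E_s$ in column $i$ is of at least one of three kinds:

- $\rho_s(i)=2s-1$;
- $\rho_s(i)=u_s(i)$ and $i\le b_s$;
- $\rho_s(i)=u_s(i)$ and $i>b_s$.

For a fixed column and a fixed kind, different values of $s$ give values of $\rho_s(i)$ that differ by at least two. So each node lies on at most three of $E_1,\ldots,E_h$, and at least $h/3$ nodes are needed to meet them all. □

**Example 4.8** Let $\Pi_h$ have the rule $p\leftarrow\mathit{not}\ q$ for each edge of $D_h$ from $q$ to $p$. It is tight and belongs to $\Lambda_2$. Since $f(1)=3$, Theorem 4.5 handles it in time $O(ln^4)$, along with every other knowledge base on $D_h$.

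The earlier measures are all large on $\Pi_h$:

- The graph is strongly connected and every atom is negated, so Ben-Eliyahu's index is $2^n$.
- Assigning or deleting a set of atoms leaves the rules on the other atoms intact. Hence every backdoor, in the sense of Fichte and Szeider (2015), to Horn, stratified, or even-cycle-free knowledge bases has $\Omega(\sqrt n)$ atoms.
- Contracting the horizontal edges of the layers $0,2,\ldots,N-3$ exposes a grid with $2h$ rows and at least $2h$ columns. So the treewidth is $\Omega(\sqrt n)$.

### 4.3 Both Kinds of Deletion Are Needed

**Theorem 4.9** *Consider the tight knowledge bases from which deleting any set of rules leaves at most two stable models. If their stable models can be computed in polynomial time, then* NP = RP. *The same holds with body literals in place of rules.*

**Proof:** By the theorem of Valiant and Vazirani (1986), it suffices to decide the satisfiability of a CNF formula $\varphi(y_1,\ldots,y_r)$ that is promised to have at most one satisfying assignment. Let $\varphi$ have $m$ clauses, and write its literals as $y_i$ and $\mathit{not}\ y_i$.

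For the deletion of rules, take

$$y_i\leftarrow\mathit{not}\ x_i,\qquad x_i\leftarrow\mathit{not}\ y_i,\,d_1,\ldots,d_m,\qquad d_j\leftarrow\ell\quad(\ell\text{ a literal of clause }j).$$

Consider a stable model of a subset of these rules. The values of the $y$'s determine those of the $d$'s, and then those of the $x$'s. If the $y$'s falsify $\varphi$, then some $d_j$ is false, so every $x_i$ is false. In that case $y_i$ is true exactly when its rule was kept. Thus at most one stable model falsifies $\varphi$, and at most one satisfies it.

For the deletion of literals, take

$$y_i\leftarrow\mathit{not}\ x_i,\qquad x_i\leftarrow\mathit{not}\ y_i,\qquad x_i\leftarrow e,\qquad e\leftarrow B_j\quad(1\le j\le m),$$

where $B_j$ lists the complements of the literals of clause $j$. After any deletion of body literals, the $y$'s still determine $e$ and the $x$'s. If the $y$'s falsify $\varphi$, then $e$ is true, so every $x_i$ is true. In that case $y_i$ is true exactly when its rule has become a fact. Again there are at most two stable models.

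Both knowledge bases are tight. In both, a satisfying assignment extends to a stable model: give each $x_i$ the value opposite to $y_i$, and make the $d_j$ true or $e$ false, respectively. So $\varphi$ is satisfiable iff one of the computed models satisfies it. □

## 5. Computing Stable Models of More General Knowledge Bases

### 5.1 Disjunctive Knowledge Bases

In a *disjunctive* rule, the head is a nonempty set of atoms, read as a disjunction. A set $M$ is stable if it is a minimal model of $\Pi^M$ (Gelfond & Lifschitz, 1991). Dependency edges run from the body atoms of a rule to each of its head atoms. In forming variants we now allow a fourth operation: deleting an atom from a head that has at least two.

**Theorem 5.1** *Given $k$ and a disjunctive knowledge base none of whose variants has more than $k$ stable models, all its stable models can be computed in time $l\,(2n+1)^{O((\log 2k)^{c+1})}$.*

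**Proof:** Greedily choose distinct rules $r_1,\ldots,r_j$ and a pair of atoms from the head of each, keeping the pairs disjoint, until no further choice is possible. The $j$ disjunctive facts on these pairs form a variant with $2^j$ stable models, so $j\le\log_2k$. Let $X$ be the union of the pairs. Every other rule has at most one head atom outside $X$.

For a set $T$ of at most $3j$ atoms, form a nondisjunctive knowledge base $\Pi_T$ as follows:

1. delete $r_1,\ldots,r_j$, and every rule whose head meets $T$ or is contained in $X$;
2. delete the atoms of $X$ from the remaining heads;
3. add the atoms of $T$ as facts.

We claim that for every set $M$ and every model $Y$ of $\Pi^M$, there is a $T$ such that $Y'=\Gamma_{\Pi_T}(M)$ is a model of $\Pi^M$ contained in $Y$.

Let $T$ consist of $Y\cap X$, together with one atom of $Y$ from the head of each $r_i$ that has one. The head atoms deleted in step 2 are false in $Y$. So $Y$ satisfies $(\Pi_T)^M$, and $T\subseteq Y'\subseteq Y$.

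Now take a rule of $\Pi^M$ whose body holds in $Y'$. The body also holds in $Y$, so the head meets $Y$. If the rule was deleted in step 1, its head meets $T$, by the choice of $T$. Otherwise its remaining head atom belongs to $Y'$. This proves the claim.

Taking $Y=M$ shows that each stable model of $\Pi$ is a stable model of some $\Pi_T$. Before step 3, $\Pi_T$ is a variant of $\Pi$, and step 3 adds no edges. So its completed graph has at most $\log_2k$ disjoint even cycles. This is all that the proof of Theorem 4.5 uses, so we can list the stable models of every $\Pi_T$.

It remains to test each candidate $M$. By the claim, $M$ is stable iff it satisfies $\Pi^M$ and no $\Gamma_{\Pi_T}(M)$ is a model of $\Pi^M$ properly contained in $M$. There are at most $(n+1)^{3j}$ sets $T$, and the time bound follows. □

### 5.2 First-Order Knowledge Bases

For a fixed first-order knowledge base, the running time can be made polynomial in the worst-case number of models, and operation 3 is not needed.

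Let $P$ be a finite set of nondisjunctive rules without function symbols. Let $P_m$ be its ground instance over its own constants and $m$ new ones. The *dimension* of a ground atom is the number of distinct new constants in it. The dimension of a cycle is the least dimension of its atoms.

If no $P_m$ has an even cycle, Corollary 3.3 applies with $Z=\emptyset$. Otherwise, let $\alpha$ be the largest dimension of an even cycle in any $P_m$. It is at most the largest arity in $P$.

**Theorem 5.2** *Fix $P$, and suppose that some $P_m$ has an even cycle. The following hold, with constants depending on $P$.*

1. *The stable models of $P_m$, together with any set of ground facts in its language, can be computed in time $2^{O(m^\alpha)}m^{O(1)}$.*
2. *For all large $m$, deleting rules and body literals from $P_m$ can produce a knowledge base with $2^{\Omega(m^\alpha)}$ stable models.*

**Proof:** There are $O(m^\alpha)$ ground atoms of dimension at most $\alpha$, and they meet every even cycle. Facts add no edges. So Corollary 3.3 gives the first claim.

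For the second, fix an even cycle $C$ of dimension $\alpha$, with $g$ atoms. For large $m$ it is a cycle in the graph of $P_m$, and so is its image under any permutation of the new constants. Under a random permutation, each atom of $C$ is sent to a uniformly random member of a set of at least $R=m(m-1)\cdots(m-\alpha+1)$ atoms.

If $j$ disjoint images have been chosen, a random image meets one of them with probability at most $jg^2/R$. We can therefore choose at least $R/g^2$ disjoint images. The construction of Lemma 4.3 applies to them and uses only deletions. □

**Example 5.3** For the rule $p(X,Y)\leftarrow\mathit{not}\ p(Y,X)$ we have $\alpha=2$. For the two rules $p(X,Y)\leftarrow\mathit{not}\ q(X)$ and $q(X)\leftarrow\mathit{not}\ p(X,Y)$ we have $\alpha=1$, although quadratically many atoms are negated.

## 6. Related Work

The question studied here comes from Ben-Eliyahu (1996), whose index bounds both the number of models and the time. Gottlob et al. (2002) used feedback sets, and Lin and Zhao (2004) used the number of even cycles. Fichte and Szeider (2015) placed these results in a general theory of backdoors, which includes backdoors to knowledge bases without even cycles. Corollary 3.3 belongs to this line of work; see also Trinh, Benhamou, Soliman, and Fages (2025). Treewidth gives a different family of algorithms (see Hecher, 2022). Example 4.8 shows that none of these measures is bounded on $\Lambda_2$.

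The proof of Lemma 3.2 adapts the usual argument for knowledge bases without even cycles. A set of guesses that may depend on the solution is a weak backdoor in the sense of Williams, Gomes, and Selman (2003). In that language, Theorem 4.5 says that a hereditary bound on the number of stable models gives each of them a small weak backdoor.

For Boolean networks, the counterpart of Corollary 3.3 is the positive feedback bound of Aracena (2008). The closest precursor of our argument is the work of Aracena, Richard, and Salinas (2017). They relate fixed points to disjoint cycles, record the folklore construction used in Lemma 4.3, and point out the relevance of Theorem 2.2. Their bound for signed graphs still involves a single feedback set for the whole graph.

Richard (2018) showed that the positive feedback bound can be improved when every edge is required to have an effect. Theorem 4.7 makes no such requirement, since it holds for all subgraphs. Its graphs resemble the cylindrical obstructions to cycle packing of Gorsky et al. (2024). Those obstructions exclude two disjoint even cycles, whereas we must exclude a third stable model. The splitting step in Lemma 4.4 is a standard way to pack paths with both ends in a given set; compare Kriesell (2005).

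Results in which few solutions imply fast enumeration are known for maximal independent sets (Tsukiyama, Ide, Ariyoshi, & Shirakawa, 1977; Balas & Yu, 1989) and for constraint satisfaction (Grohe & Marx, 2014). They were models for the question asked here.

## 7. Conclusion

Among classes closed under the three operations, $\Lambda_k$ is the largest whose members have at most $k$ stable models. We have shown that each $\Lambda_k$ is tractable, with an exponent that is polylogarithmic in $k$. This goes beyond closeness to stratification, since $\Lambda_2$ already contains knowledge bases that are arbitrarily far from being stratified or free of even cycles.

The result falls short of an ideal hierarchy in three ways. First, the running time is quasi-polynomial in $n$ and $k$, whereas on the smaller class $\Omega_k$ it is $O(lnk)$. Second, we have no efficient way to compute or approximate the least $k$ with $\Pi\in\Lambda_k$, so a valid bound must be supplied before the algorithm can stop. Third, for arbitrary propositional knowledge bases with positive recursion, our proof uses operation 3. Whether the two deletions alone suffice in that case remains open.
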